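# On the Best Attainable Eigenspace Overlap of Low-Precision Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenspace overlap score of May et al. sees a compressed embedding only through its column span. A good compressed matrix therefore need not resemble the original entry by entry. We ask what score the best $b$-bit matrix can guarantee for every $n\times d$ embedding, and we find the answer with its leading constant. Let $L=\log_2(n/d)\to\infty$ and $d\ge L$. On a uniform grid, the guarantee is asymptotic to $\min\{1,(2b+\log_2L)/L\}$. In the k-means format with $2^b=o(L)$, it is asymptotic to $(2^b-1)\log_2(L/2^b)/L$. The term $\log_2L$ is out of reach of any method that rounds a linear transform of the embedding, since such methods guarantee only $O(b/L)$. As a consequence, about $dL/\log_2L$ sign vectors are necessary and sufficient to nearly span an arbitrary $d$-dimensional subspace of $\mathbb R^n$.

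## 1 Introduction

Embedding tables are large, and are often stored with only a few bits per entry. May, Zhang, Dao and Ré [1] proposed judging a compressed table by its *eigenspace overlap score* with the original. They showed that this score determines the average excess risk of linear regression. They also bounded it from below for one method, stochastic uniform quantization, on bounded and well-conditioned matrices.

We ask about the storage format rather than the method: **if any $b$-bit matrix may be used, what score can be guaranteed for every embedding?** The question is particular to this score. Under reconstruction error, the best matrix on a given grid is obtained by rounding. Under the overlap score, columns may cancel one another, so a matrix far from the original can be much better than a nearby one. We have not found the question in the literature.

We make three contributions. First, we determine the guarantee for the uniform grid up to a factor $1+o(1)$, simultaneously for all precisions. With one bit per entry and $d\ge\log_2(n/d)$, it is

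$$(1+o(1))\,\frac{\log_2\log_2(n/d)}{\log_2(n/d)}.$$

Second, we determine it for the k-means format, which reaches a constant score with exponentially fewer bits. Third, we show that at any fixed precision, rounding falls short of the optimum by an unbounded factor, whatever linear transform and clipping thresholds are used.

Section 2 sets up the problem, Section 3 states the theorems, and Section 4 draws consequences. Sections 5 and 6 discuss earlier work and open questions. The proofs are in the appendices.

## 2 Background and Motivation

Throughout, $\log$ has base two, $q=2^b$ for an integer $b\ge1$, and implied constants are absolute.

### 2.1 Compression Formats

Let $X\in\mathbb R^{n\times d}$ have rank $d$, and let $\tilde X\in\mathbb R^{n\times k}$ be its compressed version. We consider the two scalar formats compared in [1].

**Uniform format.** The entries of $\tilde X$ lie in $\mathcal Q_b=\{\pm1,\pm3,\dots,\pm(q-1)\}$. A global scale would not affect the score.

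**K-means format** [2]. The entries of $\tilde X$ take at most $q$ distinct real values, which may depend on $X$.

### 2.2 The Eigenspace Overlap Score

Let the columns of $U$ be an orthonormal basis of the column span of $X$, and let $P_{\tilde X}$ project onto the column span of $\tilde X$. Write

$$\mathcal S(X,\tilde X)=\|P_{\tilde X}U\|_F^2,\qquad \mathcal E(X,\tilde X)=\frac{\mathcal S(X,\tilde X)}{\max(d,k)}.$$

Then $\mathcal E$ is the score of [1], and $\mathcal S\le\min(d,k)$ counts the dimensions captured. We allow rank-deficient $\tilde X$. For $k\le n$ this changes no optimum, since redundant columns can be replaced by independent ones in the same format.

Theorem 3 of [1] assumes $|X_{ij}|\le1/\sqrt d$ and $\sigma_{\min}(X)=a\sqrt{n/d}$. For $n\ge\max(33,d)$, it shows that stochastic rounding gives

$$\mathbb E[1-\mathcal E]\le \frac{20}{(q-1)^2a^4}.$$

We use a parameter that depends only on the span, the *coherence* [4]

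$$\mu(X)=\frac nd\max_i\|U_{i,:}\|^2\in[1,n/d].$$

Under the assumptions above, $\|U_{i,:}\|\le\|X_{i,:}\|/\sigma_{\min}(X)$, and so $\mu(X)\le1/a^2$.

### 2.3 Two Motivating Observations

- **Rows of many magnitudes are hard to compress.** Take $d=k=1$ and $X_i=i^{-1/2}$. Every sign vector has score at most $\|X\|_1^2/(n\|X\|_2^2)\le4/\ln n$.
- **Cancellation lets several bits cover more magnitudes than binary expansion does.** The subset sums of the four numbers $-5,1,7,9$ include the five powers $1,2,4,8,16$ (see Moulton [5]).

Our results measure how far the second effect can offset the first.

## 3 The Best Attainable Score

**Definition 1.** Fix $n,d,k,b$ and $2\le\mu\le n/d$, and put $L=\log\mu$. For either format, let

$$\mathcal S^*=\inf_{X:\ \mu(X)\le\mu}\ \sup_{\tilde X}\ \mathcal S(X,\tilde X),\qquad \mathcal E^*=\frac{\mathcal S^*}{\max(d,k)}.$$

The choice $\mu=n/d$ places no restriction on $X$. After scaling, our hard instances satisfy the assumptions of [1] with $a\ge\mu^{-1/2}$. All three theorems therefore also hold for that smaller class.

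Write $\eta(M)=\log\log M/\log M$. The estimates below hold whenever $M$ exceeds an absolute constant, uniformly in all other parameters.

### 3.1 The Uniform Format

**Theorem 1.** *Let $M=\min(k,L)$. In the uniform format,*

$$\mathcal S^*=\big(1+O(\eta(M))\big)\,\min\Big\{d,\ k,\ k\cdot\frac{2b+\log M}{L}\Big\}.$$

Informally, the entries of a well-chosen basis occupy about $L/2$ octaves. A column working alone covers about $b$ of them. Cooperation among columns adds $\frac12\log M$ octaves per column, and no more.

The construction is a floating-point format with a *linear* decoder. It uses $m$ bits to cover a dynamic range of $m^{(1/2-o(1))m}$ with vanishing relative error (Lemma 5). The converse adds up the codes of rows of different magnitudes. The sum retains information about every magnitude, but it is a short integer vector and so has little entropy (Lemma 7).

### 3.2 The K-means Format

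**Theorem 2.** *Let $M=\min(k,L/q)$. In the k-means format,*

$$\mathcal S^*=\big(1+O(\eta(M))\big)\,\min\Big\{d,\ k\cdot\frac{(q-1)\log M}{L}\Big\}.$$

Here each of the $q-1$ nonzero levels earns the cooperation gain separately.

### 3.3 The Limits of Rounding

Call $\tilde X$ a *rounding* of $X$ if $\tilde X_{ic}=f_c\big((XB)_{ic}\big)$ for some $B\in\mathbb R^{d\times k}$ and monotone functions $f_c:\mathbb R\to\mathcal Q_b$. Both may depend arbitrarily on $X$. This class contains the deterministic algorithm of [1], preceded by any rotation, whitening or projection.

**Theorem 3.** *For sufficiently large $L$, there is an $X$ with $\mu(X)\le\mu$ such that every rounding $\tilde X$ of $X$ has $\mathcal S(X,\tilde X)=O(kb/L)$.*

For fixed $b$ and $k=d\ge L$, rounding therefore loses a factor $\Omega(\log L)$ against Theorem 1.

Appendix B proves the lower bounds on $\mathcal S^*$. Appendix C proves the upper bounds and Theorem 3.

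## 4 Consequences

**Bits needed for a target score.** Let $k=d$ and $\min(d,L)\to\infty$.

- On the uniform grid, guaranteeing a fixed score $\epsilon\in(0,1)$ takes $b=(\epsilon/2+o(1))L$ bits. In the parameter of [1], this is $(\epsilon+o(1))\log(1/a)$. Their bound is vacuous until $b>2\log(1/a)$.
- In the k-means format, $\mathcal E^*$ stays bounded away from zero exactly when $b\ge\log L-O(1)$. This follows from Theorem 2 and monotonicity in $b$.

**Downstream risk.** For $k=d$, Theorem 1 of [1] expresses the average excess risk of least squares as $\frac dn(1-\mathcal E)$. The smallest excess risk that a format can guarantee in their model is thus $\frac dn(1-\mathcal E^*)$.

**Dimension versus precision.** Fix the memory $kb$ per word, with $L\le k\le d$ and $b=o(L)$. On the uniform grid,

$$\mathcal S^*\sim\frac{kb}{L}\Big(2+\frac{\log L}{b}\Big).$$

One bit per entry is therefore asymptotically best, as [1] also found in experiments. For the k-means format with fixed $b$, the order is reversed, because $(2^b-1)/b$ increases with $b$.

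**Spanning subspaces by sign vectors.** Taking $b=1$, $\mu=n/d$ and $k$ proportional to $dL/\log L$ in Theorem 1 gives the following.

**Corollary 4.** *Fix $\epsilon\in(0,1)$. Let $k^*$ be the least $k$ such that every rank-$d$ matrix $X\in\mathbb R^{n\times d}$ admits $\tilde X\in\{\pm1\}^{n\times k}$ with $\mathcal S(X,\tilde X)\ge(1-\epsilon)d$. As $n/d\to\infty$, uniformly in $d\ge1$,*

$$k^*=(1-\epsilon+o(1))\,\frac{d\log(n/d)}{\log\log(n/d)}.$$

For a single vector, ordinary binary expansion uses order $\log n$ sign vectors. The optimal order is $\log n/\log\log n$.

## 5 Related Work

The closest result is the bound of May et al. [1] quoted in Section 2.2. Later exact analyses concern other settings. Shevchenko et al. [13] find the optimal two-layer autoencoder for isotropic Gaussian data at rates up to one. Pouransari et al. [16] approximate a vector by combinations of sign vectors, optimally for one or two of them and greedily for more.

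Vargaftik et al. [14] and Tepper et al. [15] analyze quantization after a random rotation for arbitrary data, storing a real scale with each vector. Such scales remove the obstacle studied here: applied to the rows of $U$, the one-bit scheme of [14] has expected score at least $2/\pi$. The formats of [1] have no per-row scales, and our theorems give the worst-case price of omitting them.

Our tools have roots in combinatorics. Moulton [5] and Develin [6] study exact representations of geometric progressions by subset sums. The Walsh expansion in Lemma 5, ordered by inclusion of sets, is adapted from work on coin weighing [7, 10] and on threshold gates with large weights [8, 9]. Flattening entries by a random rotation is standard (see [17]).

The bound on vectors with distinct signed sums, used in Lemma 8, is the coin-weighing argument of Erdős and Rényi [11]; see also Lev and Yuster [12]. The factor $q-1$ in Theorem 2 has the same origin as in the multi-user channel of Chang and Wolf [18]. What we add to these ideas is a format with small relative error throughout its range, and a matching converse for approximating subspaces. The converse remains sharp when only a vanishing fraction of the subspace is recovered.

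## 6 Conclusion and Future Work

We determined the score that the uniform and k-means formats can guarantee, and showed that rounding does not attain it at low precision. These are asymptotic worst-case results. For a table with $n=400{,}000$ and $d=300$, $L$ is only about ten, so they do not predict which method wins on such data. Open questions include the sharp constants for bounded $k$ and the k-means guarantee when $q$ is proportional to $L$.

## Appendix A: Background

If the columns of $\hat Y$ lie in the range of an orthogonal projection $P$, then

$$\|PY\|_F^2\ \ge\ 2\langle Y,\hat Y\rangle-\|\hat Y\|_F^2\ =\ \|Y\|_F^2-\|Y-\hat Y\|_F^2,\tag{1}$$

with equality for $\hat Y=PY$.

Entropy $H$ and mutual information $I$ are in nats. We use the following standard facts; see [19] for the first three.

- **(F1)** If $T\in\mathbb Z^D$ and $\mathbb E\|T\|^2\le Ds$, then $H(T)\le\frac D2\ln(2\pi e(1+s))$. To see this, add independent noise uniform on $[-\frac12,\frac12]^D$ and compare with a Gaussian.
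- **(F2)** (Donsker–Varadhan.) Let $Y,T$ take finitely many values. If $\mathbb Ee^{f(Y,t)}\le C$ for every fixed $t$, then $I(Y;T)\ge\mathbb Ef(Y,T)-\ln C$.
- **(F3)** If $\Xi_1,\Xi_2,\dots$ are independent, then $\sum_gI(\Xi_g;Z)\le H(Z)$.
- **(F4)** [20, Theorem 5.39.] With probability at least $1-2e^{-cs^2}$, all singular values of a uniform $D\times d$ sign matrix are within $C\sqrt d+s$ of $\sqrt D$. Here $c,C>0$ are absolute constants.

## Appendix B: Constructing Embeddings with High Overlap

### B.1 Two Number Formats

**Lemma 5 (floating point with a linear decoder).** *Let $r,t\ge1$ be integers, $m=2^r$, and*

$$\Lambda=\tfrac12mr+(m-1)(b-2t-2).$$

*There is $\alpha\in\mathbb R^m$ with $\langle\alpha,\mathbf 1\rangle=0$ such that, whenever $1<|x|\le2^\Lambda$, some $u\in\{0,\dots,q-1\}^m$ satisfies $|\langle\alpha,u\rangle-x|\le3\cdot2^{-t}|x|$.*

*Proof.* Index the coordinates by $\omega\in\{\pm1\}^r$. For $S\subseteq[r]$, let $\chi_S(\omega)=\prod_{l\in S}\omega_l$ and $\hat u(S)=\langle u,\chi_S\rangle/m$. Put $\Delta_S=b+|S|-2-t$.

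List the nonempty sets with $\Delta_S\ge t$ as $S_1,\dots,S_p$, in order of nondecreasing size. Define

$$\kappa_0=1,\qquad\kappa_i=2^{\Delta_{S_i}}\kappa_{i-1},\qquad\alpha=\frac{2^{2-b}}m\sum_{i=1}^p\kappa_i\chi_{S_i}.$$

Then $\langle\alpha,\mathbf 1\rangle=0$ and $\log\kappa_p\ge\sum_{S\ne\emptyset}(\Delta_S-t)=\Lambda$.

Suppose $\kappa_{i-1}<|x|\le\kappa_i$, and write $S=S_i$. Let

$$e=\lfloor2^t|x|/\kappa_{i-1}\rfloor\le2^{b-1}\cdot2^{|S|-1}.$$

Exactly $2^{|S|-1}$ sign patterns on $S$ have $\chi_S=\operatorname{sign}(x)$. Assign them integers in $[0,2^{b-1}]$ with sum $e$, and assign zero to the other patterns. Let $u(\omega)$ be the value assigned to $\omega|_S$. Then $\hat u(S)=\operatorname{sign}(x)\,e\,2^{-|S|}$.

Consider the terms of $\langle\alpha,u\rangle=2^{2-b}\sum_l\kappa_l\hat u(S_l)$.

- The terms with $l>i$ vanish, because $S_l\not\subseteq S$ and $u$ depends only on $\omega|_S$.
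- The term $l=i$ equals $\operatorname{sign}(x)\,e\,2^{-t}\kappa_{i-1}$. It has magnitude at most $|x|$ and is within $2^{-t}|x|$ of $x$.
- Since $u\ge0$, every $|\hat u(S_l)|$ is at most the mean of $u$, which is $|\hat u(S)|$. The terms with $l<i$ therefore total at most $|x|\sum_{1\le l<i}\kappa_l/\kappa_i\le2^{1-t}|x|$ in magnitude. ∎

At high precision we instead need to divide $m$ columns evenly among $p$ numbers, even when $p$ does not divide $m$.

**Lemma 6 (sharing columns).** *Let $m=2^r$, $b'=b-r-1\ge1$ and $1\le p\le m$. There is an affine map $\phi:\mathbb R^m\to\mathbb R^p$ such that every $y\in[0,1]^p$ satisfies $\|\phi(u)-y\|_\infty\le2^{1-mb'/p}$ for some $u\in\{0,\dots,q-1\}^m$.*

*Proof.* By continuity it suffices to treat $y\in[0,1)^p$. Let $\beta=\lfloor(m-p)b'/p\rfloor$, and write $\{\cdot\}$ for the fractional part. Define

$$\Theta_{ci}=\{2^{ib'-c\beta}\}\qquad(1\le c\le p,\ \ 0\le i<m-p).$$

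Put $y'=2^{b-1}(\mathbf 1+y)$ and $e_c=\lfloor2^\beta\{y'_c\}\rfloor$. The integer $D=\sum_ce_c2^{(c-1)\beta}$ is less than $2^{(m-p)b'}$. So $D=\sum_iv_i2^{ib'}$ with $m-p$ digits $0\le v_i<2^{b'}$.

We have $(\Theta v)_c\equiv D2^{-c\beta}\pmod 1$. Hence $\{(\Theta v)_c\}$ and $\{y'_c\}$ both lie in $2^{-\beta}[e_c,e_c+1)$. Also $0\le(\Theta v)_c<m2^{b'}=2^{b-1}$. Therefore

$$s_c=\lfloor y'_c\rfloor-\lfloor(\Theta v)_c\rfloor\in\{0,\dots,q-1\},\qquad\|s+\Theta v-y'\|_\infty\le2^{-\beta}.$$

Take $u=(s,v)$ and $\phi(u)=2^{1-b}(s+\Theta v)-\mathbf 1$. The claim follows from $\beta+b-1\ge mb'/p-1$. ∎

### B.2 Proof of the Lower Bounds in Theorems 1 and 2

Let $\lambda=\log M$ and $\eta=\eta(M)$. Put $w=2b+\lambda$ for the uniform format and $w=(q-1)\lambda$ for the k-means format. Given $X$ with $\mu(X)\le\mu$, we construct $\tilde X$ with

$$\mathcal S(X,\tilde X)\ge(1-O(\eta))\min\{d,k,kw/L\}.$$

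In the k-means case $w\le L$, so this is the required bound there too.

**Step 1: Limit the range of the entries.** Let $V=UO$, where $O$ is a Haar orthogonal matrix. Then $\mathbb EV_{ic}^4\le3\|U_{i,:}\|^4/d^2$, so we can fix $O$ with $\sum_{i,c}V_{ic}^4\le3\mu d/n$. Set

$$\tau_0^2=\frac1{Ln},\qquad\tau_1^2=\frac{\mu L}n,\qquad\ell=\log\frac{\tau_1}{\tau_0}=\frac L2+\log L.$$

The *mass* of a set of entries is their sum of squares. Entries of magnitude above $\tau_1$ have mass at most $3d/L$. Entries of magnitude at most $\tau_0$ have mass at most $d/L$.

By (1), $\mathcal S\ge d-\|V-\hat V\|_F^2$ for any $\hat V$ whose columns lie in the span of $\tilde X$.

**Step 2: Allocate blocks of columns.** Suppose that $m$ stored entries, read by a fixed linear functional, can represent zero exactly and every $1<|x|\le2^{\Lambda'}$ with relative error $\delta\le1$. Rescaling the functional moves this range anywhere.

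Cover $(\tau_0,\tau_1]$ by $\lceil\ell/\Lambda'\rceil$ disjoint intervals of ratio $2^{\Lambda'}$. A *cell* consists of the entries of one column of $V$ whose magnitudes lie in one interval. Select the $\lfloor k/m\rfloor$ cells of largest mass, or all cells if there are fewer.

Give each selected cell $m$ columns of $\tilde X$. They encode the entries of that cell, and encode zero in all other rows. Fill any unused columns with ones. Adding the decoded blocks for each column of $V$ gives a matrix $\hat V$, and hence

$$\mathcal S\ge(1-\delta^2)\Big(1-\frac4L\Big)\min\Big\{d,\frac{\lfloor k/m\rfloor}{\lceil\ell/\Lambda'\rceil}\Big\}.$$

This is at least $(1-O(\eta))\min\{d,kw/L\}$ provided that

$$\delta=O(1/\lambda),\qquad m\le k/\lambda,\qquad mw\le L/\lambda,\qquad(1-O(\eta))\,w\le2\Lambda'/m\le w.\tag{2}$$

**Step 3: Choose the blocks.** In the first two cases we use Lemma 5 with $t=\lceil\log\lambda\rceil$, so that $\delta\le3/\lambda$.

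*Case 1: uniform format, $w\le L/\lambda^2$.* Let $m=2^r$ be the largest power of two not exceeding $\min(k,L/w)/\lambda$. Then $m\ge\lambda/2$ and $\lambda-O(\log w)\le r\le\lambda$.

Store $2u-(q-1)\mathbf 1\in\mathcal Q_b^m$ and decode with $\alpha/2$. Since $\langle\alpha,\mathbf 1\rangle=0$, this returns $\langle\alpha,u\rangle$, and $u=0$ represents zero. With $\Lambda'=\Lambda$,

$$2\Lambda'/m=r+(1-1/m)(2b-4t-4)\ge w-O(\log w)-O(w/\lambda).$$

As $w\ge\lambda$, conditions (2) hold.

*Case 2: k-means format.* Let $m$ be the largest power of two not exceeding $M/\lambda^2$. Apply Lemma 5 with one bit, so that $u\in\{0,1\}^m$ and $\lambda-O(\log\lambda)\le2\Lambda/m\le\lambda$.

Use the $q$ levels $0,1,2^\Lambda,\dots,2^{(q-2)\Lambda}$. If $2^{i\Lambda}<|x|\le2^{(i+1)\Lambda}$, store $2^{i\Lambda}$ times the code of $2^{-i\Lambda}x$. This gives $\Lambda'=(q-1)\Lambda$, and (2) holds.

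*Case 3: uniform format, $w>L/\lambda^2$.* Here we use Lemma 6 in place of Step 2. Let $m$ be the largest power of two not exceeding $\sqrt M$. Since $L\ge2^\lambda$, we have $2b'=w-O(\lambda)=(1-O(1/\lambda))w$. Also $mw/L\ge\lambda$. Therefore

$$p:=\min\Big\{m,\Big\lfloor\frac{mb'}{\ell+2}\Big\rfloor\Big\}=(1-O(1/\lambda))\,m\min\{1,w/L\}.$$

Reserve one all-ones column, which makes affine decoding available. By Lemma 6, each further block of $m$ columns encodes $p$ numbers in $[-\tau_1,\tau_1]$, each with error at most $\tau_0$.

Let $d'=\min\{d,\,p\lfloor(k-1)/m\rfloor\}$. Choose the $d'$ columns of $V$ with the least mass above $\tau_1$, clip them to $[-\tau_1,\tau_1]$, and encode them. Set the other columns of $\hat V$ to zero.

A clipped entry $x$ has error at most $|x|-\tau_1+\tau_0\le|x|$. The total squared error on the chosen columns is thus at most $4d'/L$. Hence

$$\mathcal S\ge(1-4/L)\,d'\ge(1-O(\eta))\min\{d,k,kw/L\}.\qquad∎$$

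## Appendix C: Embeddings That Cannot Be Compressed Further

Throughout this appendix, $L$ exceeds an absolute constant.

### C.1 The Hard Instance

Fix $\theta\in[1/\log L,\,3/4]$ and set

$$N=\lceil L\rceil^4d,\qquad G=\lceil L\rceil^5,\qquad J=\Big\lfloor\frac{\ln\mu-12\ln L}{-\ln(1-\theta)}\Big\rfloor.$$

Let $n_1=1$ and $n_{j+1}=\lceil n_j/(1-\theta)\rceil$. Then $J\le L/\theta\le L^2$ and

$$\sum_{l\le j}n_l\le n_j/\theta.\tag{3}$$

By induction, $n_j\le\sum_{l=0}^{j-1}(1-\theta)^{-l}$. Thus $\sum_{j\le J}n_j\le\theta^{-2}(1-\theta)^{-J}\le\mu/L^{10}$, and $GN\sum_{j\le J}n_j\le\mu d$.

Let $\Xi$ be a uniform $GN\times d$ sign matrix with rows $\xi_i$, and let $\nu=\lfloor n/(\mu d)\rfloor\ge1$. The matrix $X$ contains $\nu n_j$ copies of the row $\xi_i/\sqrt{n_j}$ for every $i\le GN$ and $j\le J$. Its remaining rows are zero. Thus $X^TX=\nu J\,\Xi^T\Xi$.

Let $\Omega$ be the event that all eigenvalues of $\Xi^T\Xi$ lie within $GN/L$ of $GN$. By (F4) with $s=L$, we have $\mathbb P(\Omega)\ge1-1/L$. On $\Omega$,

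$$\sigma_{\min}^2(X)\ge(1-1/L)\,\nu JGN\ge n/\mu.$$

Since $|X_{ic}|\le1$, the matrix $X/\sqrt d$ satisfies the assumptions in Section 2.2 with $a^2\ge1/\mu$. In particular, $\mu(X)\le\mu$.

A *code* consists of a matrix $A\in\mathbb R^{K\times d}$ and vectors $z_{ij}\in\mathbb Z^K$. Its *gain* is

$$F=\frac1{GN}\sum_{i,j}\gamma_{ij},\qquad\gamma_{ij}=2\sqrt{n_j}\,\langle\xi_i,A^Tz_{ij}\rangle-n_j\|A^Tz_{ij}\|^2.$$

Its *energy* is $\frac1{GNK}\sum_{i,j}\|z_{ij}\|^2$.

Suppose $\tilde X=ZB$ with $Z\in\mathbb Z^{n\times K}$. Then $P_{\tilde X}X=ZA$ for some $A$ with $\operatorname{rank}A\le\operatorname{rank}B$. By (1),

$$\|P_{\tilde X}X\|_F^2=2\langle X,ZA\rangle-\|ZA\|_F^2.$$

The right side is a sum over rows, and the zero rows of $X$ contribute at most zero. Among the copies of row $(i,j)$, take one with the largest contribution, and let $z_{ij}$ be the corresponding row of $Z$. This defines a code with $\|P_{\tilde X}X\|_F^2\le\nu GN\,F$. Since $\|P_{\tilde X}X\|_F^2\ge\sigma_{\min}^2(X)\,\mathcal S$, on $\Omega$ we obtain

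$$\mathcal S(X,\tilde X)\le\frac F{(1-1/L)J}.\tag{4}$$

For later use, let $p_i$ be the length of the projection of $\xi_i$ onto the range of $A^T$. On $\Omega$,

$$\frac1{GN}\sum_ip_i^2\le2\operatorname{rank}A.\tag{5}$$

### C.2 Gain Is Bounded by the Logarithm of Energy

**Lemma 7.** *Assign to each outcome of $\Xi$, in any way, a code of energy at most $s$. Then*

$$\theta\,\mathbb EF\le(1+O(1/L))\,K\big(\ln(1+s)+O(1)\big).$$

*Proof.* Split $\Xi$ into blocks $\Xi_1,\dots,\Xi_G$ of $N$ rows each. Let $Z_{j,g}\in\mathbb Z^{N\times K}$ have as rows the $z_{ij}$ with $i$ in block $g$.

Independently of $\Xi$, draw a uniform sequence of distinct indices $g_1,\dots,g_J$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_J$. Put

$$Y_j=\varepsilon_j\Xi_{g_j},\qquad Z_j=\varepsilon_jZ_{j,g_j},\qquad W_j=(Y_j,Z_j),\qquad T_j=Z_j+\dots+Z_J.$$

We bound $\sum_jI(Y_j;T_j)$ from both sides.

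**Step 1: The sums carry little information.** The random signs give $\mathbb E\|T_1\|_F^2=\sum_j\mathbb E\|Z_j\|_F^2\le NKs$. By (F1), $T_1$ and each $Z_j$ have entropy at most

$$H_0=\tfrac12NK\ln(2\pi e(1+s)).$$

Since $T_j$ is a function of $(T_1,W_{<j})$,

$$I(Y_j;T_j)\le I(Y_j;W_{<j})+I(W_j;T_1\mid W_{<j}).$$

By the chain rule, the last terms sum over $j$ to at most $H(T_1)\le H_0$.

For the first term, let $D=(g_{<j},\varepsilon_{<j},Y_{<j})$. The matrix $Y_j$ is independent of $(D,g_j,\varepsilon_j)$, so

$$I(Y_j;W_{<j})\le I(Y_j;Z_{<j}\mid D,g_j,\varepsilon_j).$$

Condition on a value of $D$. The unused blocks of $\Xi$ remain independent. The index $g_j$ is uniform among the unused indices, and $(g_j,\varepsilon_j)$ is independent of $(\Xi,Z_{<j})$. The conditional information is therefore the average of $I(\Xi_g;Z_{<j})$ over unused $g$.

Applying (F3) and averaging over $D$ bounds the first term by $H(Z_{<j})/(G-J)\le JH_0/(G-J)$. As $J^2\le L^4$ and $G\ge L^5$,

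$$\sum_jI(Y_j;T_j)\le(1+O(1/L))H_0.\tag{6}$$

**Step 2: Alignment with a span requires information.** Let $\beta=1-1/L$. Let $P$ be a fixed orthogonal projection of rank at most $K$. Let $Y$ be a uniform $N\times d$ sign matrix and $\mathsf G$ an independent standard Gaussian matrix of the same size. Using $\cosh x\le e^{x^2/2}$,

$$\mathbb Ee^{\beta\|PY\|_F^2/2}=\mathbb Ee^{\sqrt\beta\langle P\mathsf G,Y\rangle}\le\mathbb Ee^{\beta\|P\mathsf G\|_F^2/2}\le(1-\beta)^{-Kd/2}.$$

Let $P_j$ project onto the column span of $T_j$. Then (F2) gives

$$I(Y_j;T_j)\ge\tfrac\beta2\,\mathbb E\|P_jY_j\|_F^2-\tfrac12Kd\ln L.\tag{7}$$

**Step 3: Gain forces alignment.** Apply (1) with $\hat Y=\theta\sqrt{n_j}\,T_jA$. The matrix $A$ depends only on $\Xi$, so averaging over the signs removes all cross terms:

$$\mathbb E\|P_jY_j\|_F^2\ge2\theta\sqrt{n_j}\,\mathbb E\langle Y_j,Z_jA\rangle-\theta^2n_j\sum_{l\ge j}\mathbb E\|Z_lA\|_F^2.$$

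Sum over $j$, exchange the two sums, and use (3):

$$\sum_j\mathbb E\|P_jY_j\|_F^2\ge\theta\sum_j\mathbb E\Big[2\sqrt{n_j}\,\langle Y_j,Z_jA\rangle-n_j\|Z_jA\|_F^2\Big]=\theta N\,\mathbb EF.\tag{8}$$

The lemma follows from (6), (7), (8) and $Jd\ln L\le N$. ∎

### C.3 Few Columns Can Serve Only Few Magnitudes

The next lemma is needed when $K<L$.

**Lemma 8.** *On $\Omega$, consider a code with $\|z_{ij}\|\le R$ and $\operatorname{rank}A\le R^2$, where $R\ge2$. One can set some $z_{ij}$ to zero so that the gain drops by at most $O(K/\theta)$ and the energy becomes $O(\theta^{-1}R^2\ln^2R)$.*

*Proof.* **Step 1: Count the occupied octaves.** Let $\mathcal D$ be the set of $\rho\in2^{\mathbb Z}$ such that $\|A^Tz_{ij}\|\in[\rho,2\rho)$ for some $i,j$. Pick one such vector for every second element of $\mathcal D$ in increasing order, obtaining $h=\lceil|\mathcal D|/2\rceil$ vectors.

The norms of their images more than double at each step, so their $2^h$ signed sums are distinct. Applying (F1) to a uniformly signed sum gives

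$$h\ln2\le\tfrac K2\ln\big(2\pi e(1+hR^2/K)\big)\le\tfrac K2\ln(2\pi eR^2)+\tfrac h2.$$

Hence $|\mathcal D|=O(K\ln R)$.

**Step 2: Discard weak terms.** Put $u_{ij}=\sqrt{n_j}\,\|A^Tz_{ij}\|$, so that $\gamma_{ij}\le2p_iu_{ij}-u_{ij}^2$. Set $z_{ij}$ to zero if $\gamma_{ij}\le0$ or $u_{ij}<R^{-2}$.

Each nonzero $u_{ij}$ lies in $[x_{\rho j},2x_{\rho j})$ for some $\rho\in\mathcal D$, where $x_{\rho j}=\rho\sqrt{n_j}$. For fixed $\rho$, these numbers grow in $j$ with ratio at least $(1-\theta)^{-1/2}$. By (5), the mean of the $p_i$ is at most $\sqrt2R$. The gain therefore drops by at most

$$\sum_{\rho\in\mathcal D}\ \sum_{j:\,x_{\rho j}<R^{-2}}4\sqrt2\,R\,x_{\rho j}=O\Big(\frac{|\mathcal D|}{\theta R}\Big)=O(K/\theta).$$

**Step 3: Count the survivors.** A surviving pair has $R^{-2}\le u_{ij}<2p_i$, so $R^{-2}/2<x_{\rho j}<2p_i$ for its $\rho$. By (5) and Markov's inequality, the number of survivors is at most

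$$GN\sum_{\rho\in\mathcal D}\ \sum_{j:\,x_{\rho j}>R^{-2}/2}\min\{1,\,8R^2/x_{\rho j}^2\}=GN\cdot O(\theta^{-1}K\ln^2R).$$

Each survivor has $\|z_{ij}\|^2\le R^2$, which gives the energy bound. ∎

### C.4 Proof of the Upper Bounds in Theorems 1 and 2

Both bounds follow from a statement about general integer matrices.

**Proposition 9.** *Let $K\ge1$, $R\ge2$ and $\Gamma=R^2\min(1,L/K)$. Suppose $M'=\min(\Gamma,L)$ is sufficiently large. There is an $X$ with $\mu(X)\le\mu$ such that*

$$\mathcal S(X,ZB)\le\big(1+O(\eta(M'))\big)\frac{K\log\Gamma}L$$

*for every $Z\in\mathbb Z^{n\times K}$ with row norms at most $R$ and every real matrix $B$ with $K$ rows. If $K<L$, we require $\operatorname{rank}B\le R^2$.*

*Proof.* Take $\theta=1/\log M'$, so that $\theta J=(1-O(\theta))\ln\mu$.

For each outcome in $\Omega$, choose $Z,B$ maximizing $\mathcal S$. A maximum exists because there are finitely many $Z$, and the admissible subspaces of each span form a compact set. Form the code of Section C.1 from this choice. Outside $\Omega$, use the zero code.

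If $K\ge L$, the energy is at most $JR^2/K\le\Gamma/\theta$. If $K<L$, then $\Gamma=R^2$ and we apply Lemma 8. In both cases the resulting code has energy $O(\Gamma\ln^3\Gamma)$, and at most $O(K/\theta)$ gain has been lost. By (4) and Lemma 7,

$$\mathbb P(\Omega)\,\min_{\Xi\in\Omega}\,\max_{Z,B}\,\mathcal S\le(1+O(1/L))\,\frac{K\big(\ln\Gamma+O(\ln\ln\Gamma)\big)}{\theta J}.$$

Since $\mathbb P(\Omega)\ge1-1/L$, the claim follows. ∎

**Uniform format.** Take $Z=\tilde X$, $B=I$, $K=k$ and $R^2=4^bk$. Then $\Gamma=4^bM$ and $M'\ge M$. Together with $\mathcal S\le\min(d,k)$, this completes the proof of Theorem 1. ∎

**K-means format.** Let $Z$ contain an all-ones column and, for each column of $\tilde X$, the indicator vectors of $q-1$ of the levels. Then $\tilde X=ZB$ with $\operatorname{rank}B\le k$. Here $K=(q-1)k+1$ and $R^2=k+1$, so $M\le\Gamma\le4M$ and $M'\ge M$. Together with $\mathcal S\le d$, this completes the proof of Theorem 2. ∎

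The same matrix $Z$ describes compositional codes [3] with $k$ dictionaries of $q$ vectors each. When $(q-1)k\ge L$, no rank condition is needed, so the upper bound of Theorem 2 holds for those codes as well.

### C.5 Proof of Theorem 3

Take $\theta=3/4$, so that $n_j=4^{j-1}$ and $J=\Theta(L)$. For each outcome in $\Omega$, choose a rounding with the largest $\mathcal S$, and form its code with $Z=\tilde X$ and $K=k$.

The vector $z_{ij}$ encodes the row $2^{1-j}\xi_i$, so each of its coordinates is monotone in $j$. Define $z'_{ij}=z_{ij}-z_{i,j+1}$, with $z_{i,J+1}=0$. In each coordinate, the absolute values of these differences sum over $j$ to at most $3q$. Thus the code $(A/9,z')$ has energy at most $9q^2$. Let $F'$ be its gain, and use the zero code outside $\Omega$. Lemma 7 gives $\mathbb EF'\le O(kb)$.

It remains to compare $F'$ with $F$ on $\Omega$. Fix $i$, write $v_j=A^Tz_{ij}$ and $v'_j=v_j-v_{j+1}$, and put

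$$\varphi=\sum_j2^{j-1}\langle\xi_i,v_j\rangle,\qquad\psi=\sum_j4^{j-1}\|v_j\|^2.$$

Then $\sum_j\gamma_{ij}=2\varphi-\psi$. Summation by parts gives

$$2\sum_j2^{j-1}\langle\xi_i,v'_j\rangle=\varphi+\langle\xi_i,v_1\rangle\ge\varphi-p_i^2-\psi/4.$$

The triangle inequality gives $\sum_j4^{j-1}\|v'_j\|^2\le\frac94\psi$. The corresponding sum of gain terms for the new code is therefore at least

$$\frac19\Big(\varphi-p_i^2-\frac\psi4\Big)-\frac\psi{36}=\frac{2\varphi-\psi}{18}-\frac{p_i^2}9.$$

Averaging over $i$ and using (5) yields $F\le18F'+4k$. By (4) and $\mathbb P(\Omega)\ge1-1/L$, there is an outcome in $\Omega$ for which every rounding has $\mathcal S=O(kb/L)$. ∎
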